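\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Diffusive spectrum slicing and finite conductivity for the Anderson model with uniform or Gaussian disorder of any strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sparse Hermitian matrix, the columns of a spectrum slicing operator of width $\sigma$ are localized within distance about $\sigma^{-1}$. We show that for the Anderson model on $\mathbb{Z}^d$ this distance is at most of order $\sigma^{-1/2}$, in the mean square sense. This follows from our main result: the Kubo--Greenwood conductivity stays bounded as the regularization tends to zero, in every dimension and at every nonzero disorder strength. We assume that the single-site density is positive and Lipschitz on an interval, vanishes outside it, and has exponentially bounded tails. Uniform and Gaussian potentials are included. The bound is locally uniform in the interior of the spectrum. For bounded potentials it holds at all energies, and the expected mean square displacement at time $t$ is at most $C\abs{t}$ for all $t$, with no logarithmic loss. The proof raises the imaginary part of the energy site by site, starting at rare local resonators.
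\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H=H_0+V$ act on $\ell^2(\mathbb{Z}^d)$, where $H_0$ is the adjacency matrix of the lattice and $V$ is real and diagonal. Up to a shift and a change of signs of the basis vectors, $H$ is the finite difference discretization of $-\Delta+V$. The localized spectrum slicing (LSS) method of Lin~\cite{Lin} represents the eigenvectors near an energy $\mu$ by the columns of $f_{\sigma,\mu}(H)$, where
\[
f_{\sigma,\mu}(E)=e^{-(E-\mu)^2/\sigma^2}.
\]
For bounded $V$, polynomial approximation shows that these columns are localized within distance about $\sigma^{-1}$. This balance between spectral and spatial locality cannot be improved when $V$ is constant.

The model potentials tested in~\cite{Lin} are random, and one may ask whether randomness improves the balance. From now on the $V_x$ are independent with a common density $\rho$, so that $H$ is the Anderson model~\cite{Anderson}. We measure the spatial extent of a matrix function by
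\[
\mc{D}(f)=\E\sum_{x\in\mathbb{Z}^d}\abs{x}^2\abs{f(H)_{x0}}^2 .
\]
The mean squared norm of a column of $f_{\sigma,\mu}(H)$ is of order $\sigma$ where the density of states is positive. A radius $\sigma^{-1}$ therefore corresponds to $\mc{D}(f_{\sigma,\mu})\sim\sigma^{-1}$, and a radius $\sigma^{-1/2}$ to $\mc{D}(f_{\sigma,\mu})\sim1$.

Since $\sigma^{-1}$ is a time scale, the two radii describe ballistic and diffusive motion. Replacing the Gaussian by a resolvent gives
\begin{equation}\label{eqn:kappa}
\kappa(\mu,\sigma)=\sigma^2\,\E\sum_{x}\abs{x}^2\,\abs{(H-\mu-i\sigma)^{-1}_{x0}}^2 ,
\end{equation}
which is the regularized Kubo--Greenwood conductivity, up to normalization. It is commonly believed that any amount of disorder makes the conductivity finite at all energies; see the discussion in~\cite{KM}.

\subsection{Contribution}

We prove that $\kappa$ is bounded under the following assumption, which is in force throughout.

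\begin{assumption}\label{ass}
The density $\rho$ is positive and Lipschitz on an interval $(v_-,v_+)$, where $-\infty\le v_-<v_+\le\infty$. It vanishes outside this interval, and $\rho(v)\le Ce^{-c\abs{v}}$.
\end{assumption}

Jumps at $v_\pm$ are allowed, so the assumption covers the uniform distribution on any interval, however short, as well as every nondegenerate Gaussian. For every $d\ge1$ we show that
\begin{equation}\label{eqn:intro1}
\sup_{\sigma>0}\kappa(\mu,\sigma)\le C,\qquad \sup_{\sigma>0}\mc{D}(f_{\sigma,\mu})\le C,
\end{equation}
uniformly for $\mu$ in compact subsets of $(v_--2d,v_++2d)$, the interior of the spectrum. When $v_\pm$ are finite, known localization at the spectral edges extends~\eqref{eqn:intro1} to all $\mu$, and we obtain
\begin{equation}\label{eqn:intro2}
\E\sum_x\abs{x}^2\abs{(e^{-itH})_{x0}}^2\le C\abs{t}\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
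These are upper bounds only, and the constants, which depend on $d$ and $\rho$, are very large.

The proof replaces $\sigma$ by a site dependent \emph{absorption} $y_x>0$. The conductivity is trivially bounded when all $y_x$ are of order one. It therefore suffices to raise the absorption to that size without lowering the conductivity by more than a constant factor. Because $H$ is real, raising $y_x$ can lower the conductivity only through a term whose phase rotates with $V_x$. This term averages out if $x$ carries a narrow resonance.

Typical sites need not carry one, but rare local patterns of the potential do. We give the centers of these patterns so much more absorption than the other sites that the errors from all other sites become negligible in comparison. The main difficulty is that the averages are weighted by a squared Green's function. This weight may concentrate on configurations in which the surrounding medium spoils the resonance. Proposition~\ref{prop:wegner} controls this effect for an arbitrary surrounding medium.

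\subsection{Related work}

Decay bounds for functions of sparse matrices are surveyed in~\cite{BBR}. Without a spectral gap they give the ballistic length $\sigma^{-1}$. For the Anderson model much more is known in the localized regimes: one dimension, large disorder, and the spectral edges~\cite{KS,FS,AM,AW}. Pure point spectrum excludes ballistic motion~\cite{Simon}, but that result gives no rate. At weak disorder, diffusion was derived in~\cite{ESY,BDH} up to times that are a fixed power of the inverse disorder strength.

Three recent preprints treat uniform potentials. Two concern the spectral type, for $d=2$~\cite{OA2} and for weak disorder in $d\ge3$~\cite{OA3}. Gao~\cite{Gao} proposes a proof of diffusion, with a finite positive conductivity, in an energy interval for $d=3$ at fixed weak disorder. In that regime the conclusion of~\cite{Gao} is more precise than ours. Our bounds have no restriction on the dimension or the disorder strength. They need no information on the spectral type, so they also hold at any mobility edge. We use none of these preprints.

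Several tools are borrowed. Averaging over one diagonal entry follows~\cite{Wegner,AM}, and site dependent absorption is in the spirit of B\"uttiker's probes~\cite{Buttiker}. The sign in Lemma~\ref{lem:onesite} is the one predicted by weak localization theory~\cite{AALR}. The resonators are embedded eigenfunctions of von Neumann--Wigner type~\cite{vNW}, built with Pr\"ufer variables as in~\cite{KLS}. Choosing the potential so that a given vector solves the equation is a device of~\cite{KS}. The chains in Lemma~\ref{lem:chain} come from the cone property used in~\cite{LZ}.

\subsection{Contents}

Section~\ref{sec:prelim} studies the dependence of the conductivity on one diagonal entry. Section~\ref{sec:res} constructs the resonators and proves the weighted estimate. Section~\ref{sec:main} proves the bound on $\kappa$. Section~\ref{sec:app} treats spectrum slicing and dynamics, and section~\ref{sec:conclusion} lists open questions.

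\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Fix a compact set $\mc{K}\subset(v_--2d,v_++2d)$ and let $\mu\in\mc{K}$. Constants $c,C>0$ depend only on $d,\rho,\mc{K}$. Choose $v_0\in(v_-,v_+)$ such that
\[
\mu-v_0=2d\cos\vartheta,\qquad 0<\vartheta<\pi,\qquad \dist(\vartheta,\tfrac{\pi}{2}\mathbb{Z})\ge2\vartheta_0 .
\]
By compactness, finitely many values of $v_0$ and one $\vartheta_0>0$ serve all $\mu\in\mc{K}$. Put
\[
A=H_0-2d\cos\vartheta,\qquad \omega_x=v_0-V_x,
\]
so that $H-\mu=A-\mathrm{diag}(\omega)$. Let $\varrho$ be the density of $\omega_x$. Fix $\lambda\in(0,1]$ such that $\varrho\ge c$ on $[-2\lambda,2\lambda]$, and let $I=[-\lambda,\lambda]$.

Until the end of section~\ref{sec:main} we work on the torus $\mc{V}=(\mathbb{Z}/n\mathbb{Z})^d$, where $n$ is much larger than all other lengths that occur. No constant depends on $n$. Write $\Lambda_L=\{-L,\dots,L\}^d$, and let $e_x$ be the coordinate vector of the site $x$. Let $X$ run over the $2d$ diagonal matrices with entries $\frac{n}{2\pi}\cos\frac{2\pi x_l}{n}$ and $\frac{n}{2\pi}\sin\frac{2\pi x_l}{n}$, and put
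\[
d(x,x')^2=\sum_X(X_{xx}-X_{x'x'})^2 .
\]
This metric is translation invariant and comparable to the Euclidean metric of the torus. It tends to $\abs{x-x'}$ as $n\to\infty$.

For $u_x=\omega_x+iy_x$ with all $y_x>0$, define $Y=\mathrm{diag}(y)$ and
\begin{gather*}
G=(A-\mathrm{diag}(u))^{-1},\qquad D=\det(A-\mathrm{diag}(u)),\\
T_x=\sum_j y_j\,d(x,j)^2\abs{G_{xj}}^2,\qquad K=\sum_x y_xT_x .
\end{gather*}
If $y\equiv\sigma$, then $n^{-d}\E K$ is the finite volume version of~\eqref{eqn:kappa}. The superscript $\circ$ means that $u_0$ is replaced by $i$. The determinant with $u_z$ replaced by $i$ for all $z\in S$ is denoted by $D^S$. The superscript $(z)$ means that the site $z$ is deleted.

\subsection{Dependence on one diagonal entry}

The matrix $G$ is symmetric, $\norm{G}\le1/\min y$, and
\begin{equation}\label{eqn:ward}
\im G=G^*YG=GYG^* .
\end{equation}
The Schur complement formula gives
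\begin{equation}\label{eqn:schur}
G_{xx}=\frac{1}{\Gamma_x-u_x},\qquad D=(\Gamma_x-u_x)D^{(x)},\qquad G_{zj}=G^{(x)}_{zj}+\frac{G_{zx}G_{xj}}{G_{xx}} .
\end{equation}
Here $\im\Gamma_x\le0$, and neither $\Gamma_x$ nor the vector $Ge_x/G_{xx}$ depends on $u_x$. In particular, each entry of $G$ is an affine function of $u_x$ divided by $\Gamma_x-u_x$. We write $\Gamma=\Gamma_0$.

We use two elementary bounds. If $\im\gamma\le0$, $y=\im u>0$ and $R\ge1$, then
\begin{gather}
\frac{y}{1+2\abs{u}}\le\frac{\abs{\gamma-u}}{\abs{\gamma-i}}\le2+\abs{u},\label{eqn:ratio}\\
\int_{-R}^R\frac{dv}{\abs{\gamma-v-iy}}\le\frac{CR\log(2R/y)}{\abs{\gamma-i}}\quad\text{if }y\le1.\label{eqn:log}
\end{gather}
The first is the triangle inequality. For the second, separate the cases $\abs{\gamma}\le4R$ and $\abs{\gamma}>4R$. We also use that the maximum modulus of an affine function on an interval is at most $C$ times its root mean square on any subinterval of comparable length.

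For each $X$, the matrix $J=[A,X]$ is real and antisymmetric, $\norm{J}\le2$, and $GJG=XG-GX$. With $\phi=Ge_0$, Eq.~\eqref{eqn:ward} gives
\begin{equation}\label{eqn:trace}
K=\sum_X\mathrm{Tr}\,(J^T\im G\;J\im G),\qquad T_0=\sum_X(J\phi)^*(\im G)(J\phi)\le\frac{C}{(\min y)^3}.
\end{equation}

\begin{lemma}\label{lem:onesite}
Fix $u_x$ for $x\ne0$. Then $\abs{\partial K/\partial y_0}\le2T_0$. If $y_0\le1$ and $\varphi\ge0$ is an $M$-Lipschitz function supported in $[-R,R]$, with $R\ge1$, then
\begin{equation}\label{eqn:onesite}
\int\varphi(\omega_0)\frac{\partial K}{\partial y_0}\,d\omega_0\ge-CMR^2\log(2R/y_0)\,T_0^\circ .
\end{equation}
\end{lemma}

\begin{proof}
Put $g=1/(\Gamma-u_0)$ and $\hat\phi=\phi/g$. Then $T_0=\abs{g}^2\hat T$, where $\hat T$ does not depend on $u_0$. The Wirtinger derivative of $\im G$ in $u_0$ is $\phi\phi^T/(2i)$. Since $\im G$ is real and positive semidefinite,
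\begin{equation}\label{eqn:grad}
\Big|\frac{\partial K}{\partial u_0}\Big|=\Big|\sum_X(J\phi)^T(\im G)(J\phi)\Big|\le T_0 .
\end{equation}
This proves the first claim.

Insert $G=G^{(0)}+g\hat\phi\hat\phi^T$ into~\eqref{eqn:trace}. Since $J$ is real and antisymmetric, $\hat\phi^TJ\hat\phi=0$ and $\hat\phi^*J\hat\phi$ is purely imaginary. Hence
\[
K=k_0+\re(k_1g)-k_2\abs{g}^2,\qquad k_2=\tfrac12\sum_X\abs{\hat\phi^*J\hat\phi}^2\ge0,
\]
with coefficients independent of $u_0$. By~\eqref{eqn:grad}, $\abs{k_1/2-k_2\bar g}\le\hat T$ for all $u_0$. Letting $u_0\to\infty$ gives $\abs{k_1}\le2\hat T$. Put $\tilde y=y_0-\im\Gamma$. Taking $\omega_0=\re\Gamma$ gives $k_2/\tilde y\le2\hat T$. Since $\abs{g}^2=\im g/\tilde y$ and $\partial g/\partial y_0=ig^2$,
\[
\frac{\partial K}{\partial y_0}=\re\big[(ik_1-k_2/\tilde y)\,g^2\big]+\frac{k_2\im g}{\tilde y^2}.
\]
The last term is nonnegative, and the coefficient of $g^2$ does not depend on $\omega_0$. So the left side of~\eqref{eqn:onesite} is at least $-4\hat T\abs{\int\varphi g^2}$.

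If $\abs{\Gamma}\le4R$, use $\int\varphi g^2=-\int\varphi'g$ and~\eqref{eqn:log}. Otherwise use $\abs{g}\le C/\abs{\Gamma-i}$ and $\int\varphi\le MR^2$. In both cases $\abs{\int\varphi g^2}\le CMR^2\log(2R/y_0)/\abs{\Gamma-i}^2$. Finally, $\hat T/\abs{\Gamma-i}^2=T_0^\circ$.
\end{proof}

\begin{remark}
Suppose that $\Gamma$ is close to a real point where $\varphi>0$. Then $\int\varphi T_0$ exceeds $T_0^\circ$ by a factor of order $1/\tilde y$, and~\eqref{eqn:onesite} is much better than the first claim of the lemma. The next section produces such sites.
\end{remark}

\section{Resonators}\label{sec:res}

\subsection{Construction}

\begin{lemma}\label{lem:res}
There is $\omega^*:\mathbb{Z}^d\to[-\lambda/4,\lambda/4]$, with $\omega^*_0=0$, such that the following holds for all large $L$. Let $\mc{S}=\Lambda_{L+2}\setminus\Lambda_L$. Suppose that the complex vector $u$ satisfies $u_0=0$, $\abs{u-\omega^*}\le2e^{-L^2}$ on $\Lambda_L$, and $\abs{u}\le2$ on $\mc{S}$. Then there is a vector $\psi$ with $\psi_0=1$ such that $r=(A-\mathrm{diag}(u))\psi$ is supported in $\mc{S}$ and
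\[
\norm{r}_1+\max_{z\in\mc{S}}\abs{\psi_z}\le Ce^{-cL}.
\]
\end{lemma}

\begin{proof}
We first construct even real sequences $q,F$ with
\[
F_{m+1}+F_{m-1}=(2\cos\vartheta+q_m)F_m .
\]
Set $q_0=0$, $F_0=1$ and $F_1=\cos\vartheta$. For $m\ge1$ let $Z_m=e^{i\vartheta}F_m-F_{m-1}$. The recursion becomes
\[
Z_{m+1}=e^{i\vartheta}\big(Z_m+q_m\im Z_m/\sin\vartheta\big).
\]
If $\arg Z_m$ is at distance at least $\vartheta_0$ from $\frac\pi2\mathbb{Z}$, take
\[
q_m=-\frac{\lambda\sin\vartheta}{2d}\,\frac{\re Z_m\,\im Z_m}{\abs{Z_m}^2}.
\]
Then $\abs{Z_{m+1}}\le(1-c)\abs{Z_m}$. Otherwise take $q_m=0$. In that case $\abs{Z_{m+1}}=\abs{Z_m}$, and the first case applies at the next step. Hence $\abs{F_m}\le Ce^{-c\abs{m}}$.

Put $\omega_x^*=\sum_lq_{x_l}$ and $\psi_x^*=\prod_lF_{x_l}$. Then $(A-\mathrm{diag}(\omega^*))\psi^*=0$ on $\mathbb{Z}^d$.

Let $\psi=0$ outside $\Lambda_{L+1}$. Let $\psi=\psi^*$ at those sites of $\Lambda_{L+1}$ where $x_1\in\{0,1\}$ or $\abs{x_l}=L+1$ for some $l\ge2$. For $x\in\Lambda_L$, the equation $r_x=0$ determines $\psi$ at $x+(1,0,\dots,0)$ if $x_1\ge1$, and at $x-(1,0,\dots,0)$ if $x_1\le0$. We solve these equations layer by layer. Each layer multiplies the deviation from $\psi^*$ by at most $C$ and adds at most $Ce^{-L^2}$. Thus $\abs{\psi-\psi^*}\le C^Le^{-L^2}$ on $\Lambda_{L+1}$, and the claim follows from the decay of $\psi^*$.
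\end{proof}

\subsection{A weighted Wegner estimate}

Under the unweighted measure, a small residual makes $\Gamma$ small with high probability. We need a substitute for this statement under the weight $\abs{G^\circ_{0j}}^2$.

\begin{proposition}\label{prop:wegner}
Let $\mc{S}$ be a set of $N\ge1$ sites with $0\notin\mc{S}$, and let $s,\delta\in(0,1)$. Fix all $y_x\in[s,\delta^5]$, and fix $\omega_x$ for $x\notin\mc{S}\cup\{0\}$. Let the remaining $\omega_x$ be independent, and assume the following.
\begin{enumerate}
\item For $z\in\mc{S}$, $\omega_z$ takes values in $I$, with density between $c$ and $C$. The density of $\omega_0$ is at least $c$ on $[-\lambda/2,\lambda/2]$.
\item For each value of $(\omega_z)_{z\in\mc{S}}$ there is $\psi$ with $\psi_0=1$ such that the vector $r=(A-\mathrm{diag}(u))\psi$, computed with $u_0=0$, is supported in $\mc{S}$, and $\norm{r}_1+\max_{\mc{S}}\abs{\psi}\le\delta^{14}$.
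\end{enumerate}
If $N^2\delta\log(2/s)$ is less than a sufficiently small constant, then for every site $j$,
\begin{equation}\label{eqn:wegner}
\E\abs{G^\circ_{0j}}^2\le CN\delta\;\E\abs{G_{0j}}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $G_{0j}=p/(\Gamma-u_0)$, where $p$ does not depend on $u_0$. Let $\Theta$ be the average of $\abs{G_{0j}}^2$ over $\omega_0$. Then
\begin{equation}\label{eqn:Theta}
\Theta\ge\frac{c\abs{p}^2}{\abs{\im\Gamma}+\delta^5}\qquad\text{whenever }\abs{\Gamma}\le\delta .
\end{equation}
In the rest of the proof $u_0=i$, and we omit the superscript $\circ$. Put
\[
\xi=Ge_j,\qquad a_z=\max(1,\abs{G_{zz}})^{1/2},\qquad \mc{Y}=\{z\in\mc{S}:a_z\ge\delta^{-7}\}.
\]
By~\eqref{eqn:ward}, $\abs{G_{0z}}\le a_z$. Cramer's rule gives $\xi_0=P/D$, where $P$ is, up to sign, the minor with row $j$ and column $0$ removed. It is affine in each $u_z$.

For an event $\mc{F}$, let $\nu(\mc{F})=\E[\abs{\xi_0}^2;\mc{F}]$, and let $\bar\nu$ be the total mass. We must show that $\bar\nu\le CN\delta\,\E\Theta$. By~\eqref{eqn:Theta},
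\begin{equation}\label{eqn:small}
\nu(\abs{\Gamma}\le\delta)\le C\delta\,\E\Theta .
\end{equation}

\emph{Step 1: two typical bounds.} We claim that outside an event of $\nu$-measure at most $CN^2\delta\bar\nu$,
\begin{align}
\abs{G_{zz'}}&\le\delta^{-1}a_za_{z'}&&\text{for all }z,z'\in\mc{S},\label{eqn:E1}\\
\abs{\xi_0^{(z)}}&\le\delta^6\abs{\xi_0}&&\text{for all }z\in\mc{Y}.\label{eqn:E2}
\end{align}
Fix all variables except $v=\omega_z$. Write $G_{zz}=1/(\gamma-v)$ and $m(v)=a_z^{-2}=\min(1,\abs{\gamma-v})$. The function $(\gamma-v)\xi_0$ is affine in $v$, with slope $-\xi_0^{(z)}$.

The bound~\eqref{eqn:E1} is trivial for $z'=z$. For $z'\ne z$, let $v_*$ be the complex zero of the affine function $(\gamma-v)G_{z'z'}$, or $\infty$ if there is none. Logarithmic differentiation gives
\[
\abs{G_{zz'}}^2=\abs{\partial_vG_{z'z'}}\le a_{z'}^2\big(\abs{v-v_*}^{-1}+a_z^2\big).
\]
So~\eqref{eqn:E1} can fail only on the set where $\abs{v-v_*}<\delta m(v)$. If this set contains a point $v_1\in I$, then it lies within $4\delta m(v_1)$ of $v_1$, because $m$ is $1$-Lipschitz. The interval $\{v\in I:\abs{v-v_1}\le m(v_1)/2\}$ has length at least $c\,m(v_1)$, and $\abs{\gamma-v}$ varies on it by at most a factor $3$. Hence the exceptional set carries a fraction at most $C\delta$ of $\int_I\abs{\xi_0}^2dv$.

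The condition $z\in\mc{Y}$ confines $v$ to an interval of length at most $2\delta^{14}$. If this interval meets $I$, then $\abs{\gamma-v}\le C$ on $I$, so $\abs{\xi_0^{(z)}}^2\le C\int_I\abs{\xi_0}^2dv$. Where~\eqref{eqn:E2} fails we have $\abs{\xi_0}^2\le\delta^{-12}\abs{\xi_0^{(z)}}^2$. That set therefore carries a fraction at most $C\delta^2$. Summing over $z,z'$ proves the claim.

\emph{Step 2: deleting one site restores the resonance.} Let $\mc{F}$ be the event that $\xi_0\ne0$, that \eqref{eqn:E1} and~\eqref{eqn:E2} hold, that $\abs{\Gamma}>\delta$, and that $\abs{\Gamma^{(z)}}>\delta^5$ for all $z\in\mc{Y}$. We show that $\nu(\mc{F})\le\bar\nu/4$. The reason is that on $\mc{F}$ the polynomial $P$ has a zero very close to $u$.

Since $u_0=i$, we have $Gr=\psi+iGe_0$. In particular,
\[
(Gr)_0=1+iG_{00}=\Gamma/(\Gamma-i),
\]
and on $\mc{F}$ this number has modulus between $\delta/2$ and $1$. Split $r=r'+r''$, where $r'$ is the restriction of $r$ to $\mc{Y}$. Then $\abs{(Gr'')_0}\le\delta^7$, so $\mc{Y}$ is not empty. Define
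\[
\zeta=Gr'-\frac{(Gr')_0}{\xi_0}\,\xi ,\qquad\text{so that }\zeta_0=0 .
\]
For $z\in\mc{Y}$ let $\theta_z=G_{0z}/G_{zz}$, so that $\abs{\theta_z}\le1/a_z$. By~\eqref{eqn:schur}, \eqref{eqn:E1} and~\eqref{eqn:E2},
\begin{gather*}
\theta_z(Gr)_z=i\big(G_{00}-G_{00}^{(z)}\big)+O(\delta^{14}),\qquad\abs{\theta_z(Gr'')_z}\le\delta^6,\\
\theta_z\xi_z/\xi_0=1-\xi_0^{(z)}/\xi_0=1+O(\delta^6).
\end{gather*}
Therefore
\[
\theta_z\zeta_z=-1-iG_{00}^{(z)}+O(\delta^6)=-\frac{\Gamma^{(z)}}{\Gamma^{(z)}-i}+O(\delta^6),
\]
and so $\abs{\zeta_z}\ge\delta^5a_z/4$.

Put $\Delta_z=r_z/\zeta_z$ for $z\in\mc{Y}$, and $\Delta_z=0$ elsewhere. Then $\abs{\Delta_z}\le4\delta^9/a_z$, and $(A-\mathrm{diag}(u+\Delta))\zeta$ is a multiple of $e_j$. Since $\zeta\ne0$ and $\zeta_0=0$, it follows that $P(u+\Delta)=0$.

Let $P_S$ be the derivative of $P$ in all the variables $u_z$ with $z\in S$. Then $\sum_{S\subset\mc{Y}}P_S\prod_{z\in S}\Delta_z=0$. Since $\sum_{S\ne\emptyset}(2N)^{-\abs{S}}<1$, some nonempty $S\subset\mc{S}$ satisfies
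\begin{equation}\label{eqn:PS}
\abs{P}\le\abs{P_S}\prod_{z\in S}\frac{8N\delta^9}{a_z}.
\end{equation}
Next, $D^S/D=\det\big(\mathrm{Id}-G_{S,S}\,\mathrm{diag}(i-u_z)\big)$. By~\eqref{eqn:E1} its modulus is at most $(CN/\delta)^{\abs{S}}\prod_{z\in S}a_z^2$. Together with~\eqref{eqn:PS}, this gives
\[
\abs{\xi_0}^2\,1_{\mc{F}}\le\sum_{\emptyset\ne S\subset\mc{S}}(CN^3\delta^{17})^{\abs{S}}\frac{\abs{P_S}^2}{\abs{D}\,\abs{D^S}} .
\]

Let $\E_S$ be the average over $(\omega_z)_{z\in S}$. Neither $P_S$ nor $D^S$ depends on these variables. We apply \eqref{eqn:log}, \eqref{eqn:ratio} and the lower bound on the variance of $\omega_z$, one variable at a time, to obtain
\[
\E_S\frac1{\abs{D}}\le\frac{(C\log(2/s))^{\abs{S}}}{\abs{D^S}},\qquad\abs{D}\le C^{\abs{S}}\abs{D^S},\qquad\abs{P_S}^2\le C^{\abs{S}}\E_S\abs{P}^2 .
\]
The last two bounds give $\abs{P_S/D^S}^2\le C^{\abs{S}}\E_S\abs{\xi_0}^2$. Hence
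\[
\nu(\mc{F})\le\bar\nu\sum_{S\ne\emptyset}\big(CN^3\delta^{17}\log(2/s)\big)^{\abs{S}}\le\bar\nu/4 .
\]

\emph{Step 3: detuning that site.} For $z\in\mc{S}$ let
\[
\mc{F}_z=\{\abs{\Gamma}>\delta,\ z\in\mc{Y},\ \abs{\Gamma^{(z)}}\le\delta^5\}.
\]
We show that $\nu(\mc{F}_z)\le C\delta\,\E\Theta$. Fix all variables except $v=\omega_z$, and suppose that $\mc{F}_z$ contains a point $v_1$. The Schur complement of $A-\mathrm{diag}(u)$ onto $\{0,z\}$, with the term $u_0$ left out, has the form
\[
B=\begin{pmatrix}\Gamma^{(z)}&b\\ b&\gamma-v\end{pmatrix},\qquad\im B\le0,
\]
with a new constant $\gamma$. Thus $\Gamma=\Gamma^{(z)}-b^2/(\gamma-v)$. For $w=(1,-b/(\gamma-v))^T$ we have $\Gamma=w^*Bw$, and therefore
\begin{equation}\label{eqn:width}
\abs{\im\Gamma}\le2\abs{\im\Gamma^{(z)}}+\frac{2\abs{b}^2\abs{\im\gamma}}{\abs{\gamma-v}^2}.
\end{equation}
At $v_1$ we have $\abs{b}/\abs{\Gamma^{(z)}-i}=\abs{G_{0z}/G_{zz}}\le\delta^7$, so $\abs{b}\le2\delta^7$. On $\mc{F}_z$,
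\[
\delta/2\le\abs{b}^2/\abs{\gamma-v}\le2\abs{\Gamma}.
\]
In particular $b\ne0$ and $\abs{\im\gamma}\le2\abs{b}^2/\delta$, and $\mc{F}_z$ has diameter at most $4\abs{b}^2/\delta$.

Put $\eta=\abs{b}^2/\delta^3\le4\delta^{11}$. The function $Q=(\gamma-v)p$ is a constant multiple of $P$, so it is affine in $v$. Let $\bar Q$ be its maximum modulus on $\abs{v-v_1}\le2\eta$. On $\mc{F}_z$ we have $\abs{\xi_0}\le\abs{p/\Gamma}\le2\bar Q/\abs{b}^2$, so
\[
\int_{\mc{F}_z}\abs{\xi_0}^2dv\le\frac{16\,\bar Q^2}{\delta\abs{b}^2}.
\]
Let $I'\subset I$ be one of the two intervals on which $\eta\le\abs{v-v_1}\le2\eta$. On $I'$ we have $\eta/2\le\abs{\gamma-v}\le3\eta$. Hence $\abs{\Gamma}\le\delta$ there, and $\abs{\im\Gamma}\le18\delta^5$ by~\eqref{eqn:width}. Now~\eqref{eqn:Theta} gives
\[
\int_{I'}\Theta\,dv\ge\frac{c\,\bar Q^2}{\delta^5\eta}=\frac{c\,\bar Q^2}{\delta^2\abs{b}^2}.
\]
Comparing the last two displays proves the claim.

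Adding~\eqref{eqn:small} and the three steps gives $\bar\nu\le\bar\nu/2+CN\delta\,\E\Theta$, which proves~\eqref{eqn:wegner}.
\end{proof}

\section{Finite conductivity}\label{sec:main}

\subsection{Absorption profiles}

To each large integer $L$, called the \emph{level}, we attach the numbers
\[
\ell=L^{8d},\qquad s_L=e^{-L^{8d}},\qquad W_L=e^{L^{7d}},\qquad\varepsilon_L=e^{-L^{4d}},\qquad\delta=L^{-20d}.
\]
Let $\Omega_L=\{\varrho>0\}\cap(-\ell,\ell)$, and define the cutoffs
\[
\chi_L(v)=\min\{1,\varepsilon_L^{-1}\dist(v,\mathbb{R}\setminus\Omega_L)\},\qquad\chi(v)=\max\{0,1-\abs{v}/\lambda\}.
\]
Then $\chi_L\le\chi_{L+1}$, and $\chi_L=1$ on $I$. The function $\varrho\chi_L$ is $C\varepsilon_L^{-1}$-Lipschitz, and $\int\varrho(1-\chi_L)\le C\varepsilon_L$.

Give each site three auxiliary variables, independent of each other and of everything else. The variables $\alpha_x,\beta_x$ are uniform on $(0,1)$, and $\tau_x$ is uniform on $\{0,1,2\}$. At level $L$, call $x$ \emph{regular} if $\alpha_x>\varepsilon_L$ and $\beta_x<\chi_L(\omega_x)$. Call $x$ a \emph{center} if $\alpha_z\le\varepsilon_L$ for all $z\in x+\Lambda_{L+2}$ and
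\begin{itemize}
\item $\tau_x=0$ and $\beta_x<\chi(\omega_x)$;
\item $\tau_z=1$ and $\abs{\omega_z-\omega^*_{z-x}}\le e^{-L^2}$ for $z-x\in\Lambda_L\setminus\{0\}$;
\item $\tau_z=2$ and $\omega_z\in I$ for $z-x\in\Lambda_{L+2}\setminus\Lambda_L$.
\end{itemize}
Let $w^L_x$ equal $W_L^2$ at centers, $W_L$ at regular sites, and $1$ elsewhere. Let $\mc{R}$ be the event that $0$ is regular at level $L$, and $\mc{C}$ the event that it is a center.

The auxiliary variables are chosen so that neither of the following operations changes $w^L$ or $w^{L+1}$ at any site.
\begin{itemize}
\item[(R)] On $\mc{R}$, change the variables at $0$ in any way that keeps $0$ regular.
\item[(C)] On $\mc{C}$, change $(\omega_0,\beta_0)$ subject to $\beta_0<\chi(\omega_0)$, and change $\omega_z$ within $I$ for $z\in\Lambda_{L+2}\setminus\Lambda_L$.
\end{itemize}
In case (R), the site $0$ is regular at both levels and lies in the box of no center. In case (C), the label $\tau_z$ fixes the one condition on $\omega_z$ that any center can impose, and this condition remains true. Regularity is unaffected, because $\chi_L=\chi_{L+1}=1$ on $I$.

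\emph{Stage $L$} starts from a profile $y^0$ that is either a constant in $[s_L,s_{L-1}]$ or equal to $s_Lw^{L+1}$. It follows the path
\begin{equation}\label{eqn:path}
y_x(t)=\max\{y^0_x,\;t\,w^L_x\},\qquad s_LW_L^{-2}\le t\le s_{L-1}.
\end{equation}
For large $L$ we have $s_LW_{L+1}^2\le s_{L-1}$. So the path starts at $y^0$ and ends at $s_{L-1}w^L$, which is a starting profile for stage $L-1$. Along the path,
\begin{equation}\label{eqn:range}
s_L\le y_x\le s_{L-1}W_L^2\le e^{-\ell/2}.
\end{equation}
The joint law of $u$ and the auxiliary variables is translation invariant, and the operations (R) and (C) do not change $y$.

\subsection{Comparison between sites}

In this subsection $y$ is any profile~\eqref{eqn:path}, and $L$ is large. We bound arbitrary sites by regular sites, and the error at regular sites by centers.

\begin{lemma}\label{lem:chain}
$\E T_0\le e^{CL^{4d}\log L}\,\E[T_0;\mc{R}]+C$.
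\end{lemma}

\begin{proof}
Let $m=4L^{4d}$ and $\mathbf{e}=\pm(1,0,\dots,0)$. A \emph{chain} is a sequence $0=z_0,z_1,\dots,z_m$ in which $z_{k+1}$ is either $z_k+\mathbf{e}$ or a neighbor of $z_k+\mathbf{e}$ other than $z_k$. Its sites are distinct, and there are $2(2d)^m$ chains. Sites fail to be regular independently, with probability at most $C\varepsilon_L$. So, except on an event of probability at most
\[
2(C\varepsilon_L)^m+Cm^de^{-c\ell^2}\le Cs_L^3,
\]
every chain has a regular site $z_k$ with $k\ge1$, and $\abs{\omega}\le\ell^2$ on $\Lambda_{2m}$. By~\eqref{eqn:trace}, the exceptional event contributes at most $C$ to $\E T_0$.

Work outside this event and fix $j$. Choose the sign of $\mathbf{e}$ so that $j$ is not in the slab $1\le x\cdot\mathbf{e}\le2m$. The row $z_k+\mathbf{e}$ of the equation $(A-\mathrm{diag}(u))Ge_j=e_j$ shows that $\abs{G_{z_kj}}\le C\ell^2\abs{G_{z_{k+1}j}}$ for some admissible $z_{k+1}$. Iterating, we find a regular site $z\in\Lambda_{2m}$, with $z\ne j$, such that $\abs{G_{0j}}\le(C\ell^2)^m\abs{G_{zj}}$. Also $d(0,j)\le Cm\,d(z,j)$. Summing over $j$ gives
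\[
T_0\le Cm^2(C\ell^2)^{2m}\sum_{z\in\Lambda_{2m},\ z\text{ regular}}T_z .
\]
Take expectations and use translation invariance.
\end{proof}

\begin{lemma}\label{lem:background}
With $h=e^{-L^{5d}}$,
\[
\E[T_0^\circ;\mc{R}]\le CL^2+ChL^d\,\E T_0+e^{CL^{6d}}\,\E[T_0;\mc{C}] .
\]
\end{lemma}

\begin{proof}
Let $\Lambda'=\Lambda_{2L+5}$. Call $j$ \emph{far} if $d(0,j)\ge2\max_{z\in\Lambda'}d(0,z)$. By~\eqref{eqn:ward}, the other sites $j$ contribute at most $CL^2\im G^\circ_{00}\le CL^2$ to $T_0^\circ$. Fix a far site $j$.

Let $Z$ be the set of $z\in\Lambda'\setminus\Lambda_{L+2}$ with $\tau_z=0$ and $\beta_z<\chi(\omega_z)$, and let $U=\Lambda_{L+2}\cup Z$. Let $\mc{G}$ be the $\sigma$-algebra generated by $Z$ and by all variables at sites outside $U$.

The entries $u_x$ with $x\notin U$ are $\mc{G}$-measurable. Indeed, a site of $\Lambda'\setminus U$ is not a center. For $x\notin\Lambda'$, the box that decides whether $x$ is a center at level $L$ or $L+1$ misses $\Lambda_{L+2}$, and if it meets $Z$ then $x$ is not a center at that level. Hence $G_{0j}=P/D$, where $P$ and $D$ are polynomials in $(u_z)_{z\in U}$, affine in each variable, with $\mc{G}$-measurable coefficients. Let $\norm{P}$ be the Euclidean norm of the coefficients of $P$.

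Let $G^h$ be obtained from $G^\circ$ by adding $ih$ to $u_z$ for every $z\in U\setminus\{0\}$. By~\eqref{eqn:ward}, $h\sum_{z\in U}\abs{G^h_{0z}}^2\le\im G^h_{00}\le1$. The resolvent identity and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eqn:split}
\abs{G^\circ_{0j}}^2\le2h\sum_{z\in\Lambda'}\abs{G^\circ_{zj}}^2+2\abs{G^h_{0j}}^2 .
\end{equation}

For the first term, \eqref{eqn:schur} and~\eqref{eqn:ratio} give $\abs{G^\circ_{zj}}^2\le C\int_I\abs{G_{zj}}^2d\omega_0$ at fixed $y$. Given $\mc{R}$, the density of $\omega_0$ is at least $c$ on $I$. By (R),
\begin{equation}\label{eqn:first}
\E[y_j\abs{G^\circ_{zj}}^2;\mc{R}]\le C\,\E[y_j\abs{G_{zj}}^2].
\end{equation}

For the second term, apply the lower bound in~\eqref{eqn:ratio} at each site of $U$. This gives
\[
\abs{G^h_{0j}}\le\frac{\norm{P}}{\abs{D^U}}\prod_{z\in U}\frac{C(1+\abs{\omega_z})^2}{h}.
\]
Given $\mc{G}$, the $\omega_z$ with $z\in U$ are independent and have bounded fourth moments. Since $\abs{U}\le CL^d$,
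\begin{equation}\label{eqn:upper}
\E[\abs{G^h_{0j}}^2\mid\mc{G}]\le e^{CL^{6d}}\,\norm{P}^2/\abs{D^U}^2 .
\end{equation}

The event $\mc{C}$ is independent of $\mc{G}$ and has probability at least $e^{-CL^{5d}}$. Given $\mc{G}$ and $\mc{C}$, the $\omega_z$ with $z\in U$ are independent, lie in $I$, and have variance at least $ce^{-2L^2}$. The Gram matrix of the pair $(1,\omega_z)$ therefore has smallest eigenvalue at least $ce^{-2L^2}$. Taking the tensor product over $z\in U$, we get
\[
\E[\abs{P(\omega)}^2\mid\mc{G},\mc{C}]\ge e^{-CL^{d+2}}\norm{P}^2 .
\]
By~\eqref{eqn:range}, $\abs{P(u)-P(\omega)}\le C^{\abs{U}}e^{-\ell/2}\norm{P}$ on $\mc{C}$. So the same lower bound, with a larger $C$, holds for $P(u)$. Also $\abs{D}\le C^{\abs{U}}\abs{D^U}$ on $\mc{C}$, by~\eqref{eqn:ratio}. Therefore
\begin{equation}\label{eqn:lower}
\E[\abs{G_{0j}}^2\,1_{\mc{C}}\mid\mc{G}]\ge e^{-CL^{5d}}\,\norm{P}^2/\abs{D^U}^2 .
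\end{equation}

Multiply~\eqref{eqn:split} by $y_jd(0,j)^2$, which is $\mc{G}$-measurable. Take the expectation on $\mc{R}$, insert \eqref{eqn:first}--\eqref{eqn:lower}, and sum over far $j$. Since $d(0,j)\le2d(z,j)$ for $z\in\Lambda'$, and $\E T_z=\E T_0$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:center}
$\E[T_0^\circ;\mc{C}]\le CL^d\delta\;\E[T_0;\mc{C}]$.
\end{lemma}

\begin{proof}
Condition on $\mc{C}$ and on all variables that are not changed in (C). Then $y$ is fixed. We check the hypotheses of Proposition~\ref{prop:wegner} with $\mc{S}=\Lambda_{L+2}\setminus\Lambda_L$ and $s=s_L$. The density of $\omega_0$ is proportional to $\varrho\chi$, and for $z\in\mc{S}$ that of $\omega_z$ is proportional to $\varrho1_I$. By~\eqref{eqn:range}, $y\le\min(\delta^5,e^{-L^2})$. Lemma~\ref{lem:res} supplies $\psi$, since $Ce^{-cL}\le\delta^{14}$ for large $L$. Finally, $N^2\delta\log(2/s)\le CL^{-10d}$. Multiply~\eqref{eqn:wegner} by $y_jd(0,j)^2$ and sum over $j$.
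\end{proof}

\subsection{Raising the absorption}

For a profile~\eqref{eqn:path}, put
\[
k[y]=n^{-d}\,\E K=\E[y_0T_0].
\]

\begin{proposition}\label{prop:stage}
There is $L_0$, depending only on $d,\rho,\mc{K}$, such that for $L\ge L_0$ and every starting profile $y^0$ of stage $L$,
\[
k[y^0]+1\le e^{CL^{-3d}}\big(k[s_{L-1}w^L]+1\big).
\]
\end{proposition}

\begin{proof}
Write $k=k[y(t)]$ and $W=W_L$. Since $y_0\ge tw^L_0$,
\begin{equation}\label{eqn:klower}
k\ge tW\,\E[T_0;\mc{R}]+tW^2\,\E[T_0;\mc{C}].
\end{equation}
The function $k$ is Lipschitz in $t$. By translation invariance, for all but finitely many $t$,
\[
t\frac{dk}{dt}=\E\Big[tw^L_0\,\frac{\partial K}{\partial y_0};\ tw^L_0>y^0_0\Big].
\]
We split this expectation into three parts.

On $\mc{R}$, condition on the variables at all other sites. By (R), the profile $y$ and the event $\{tw_0^L>y_0^0\}$ are then fixed, and $\omega_0$ has density proportional to $\varrho\chi_L$. We apply~\eqref{eqn:onesite} with $M=C/\varepsilon_L$ and $R=\ell$.

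On $\mc{C}$, condition on everything except $(\omega_0,\beta_0)$. By (C), we may apply~\eqref{eqn:onesite} in the same way, with $M=C$ and $R=1$.

Elsewhere we use $\abs{\partial K/\partial y_0}\le2T_0$. Altogether,
\begin{equation}\label{eqn:three}
-t\frac{dk}{dt}\le2t\,\E T_0+C\varepsilon_L^{-1}\ell^3\,tW\,\E[T_0^\circ;\mc{R}]+C\ell\,tW^2\,\E[T_0^\circ;\mc{C}] .
\end{equation}
Recall that $tW^2\le e^{-\ell/2}$. Combined with~\eqref{eqn:klower}, Lemmas~\ref{lem:chain}, \ref{lem:background} and~\ref{lem:center} give, in turn,
\begin{align*}
tW\,\E T_0&\le e^{CL^{4d}\log L}(k+1),\\
tW\,\E[T_0^\circ;\mc{R}]&\le CL^2e^{-\ell/2}+\big(e^{CL^{4d}\log L-L^{5d}}+e^{CL^{6d}-L^{7d}}\big)(k+1),\\
tW^2\,\E[T_0^\circ;\mc{C}]&\le CL^d\delta\,k .
\end{align*}
For large $L$, the first two terms on the right of~\eqref{eqn:three} are therefore at most $e^{-L}(k+1)$. The third is at most $CL^{-11d}k$. Hence
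\[
\frac{d\log(k+1)}{d\log t}\ge-CL^{-11d}.
\]
The range of $\log t$ has length at most $L^{8d}$, and integration completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $\rho$ satisfy Assumption~\ref{ass}. For every compact $\mc{K}\subset(v_--2d,v_++2d)$ there is $C<\infty$ such that
\[
\kappa(\mu,\sigma)\le C\qquad\text{for all }\mu\in\mc{K},\ \sigma>0 .
\]
\end{theorem}

\begin{proof}
Let $k[\sigma]=n^{-d}\E K$ for the constant profile $y\equiv\sigma$. If $\sigma\ge s_{L_0-1}$, then $k[\sigma]\le C\sigma^{-2}\le C$ by~\eqref{eqn:trace}. Otherwise choose $L\ge L_0$ with $s_L\le\sigma\le s_{L-1}$, and run the stages $L,L-1,\dots,L_0$. Proposition~\ref{prop:stage} gives, for all large $n$,
\[
k[\sigma]+1\le\exp\Big(C\sum_{L'\ge L_0}(L')^{-3d}\Big)\big(k[s_{L_0-1}w^{L_0}]+1\big).
\]
The series converges, and the last factor is at most $Cs_{L_0}^{-3}$ by~\eqref{eqn:trace}. Thus $k[\sigma]\le C$, with $C$ independent of $\sigma$ and $n$.

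Identify the torus with a box centered at $0$, and let $n\to\infty$. The torus operators converge to $H$ on finitely supported vectors, which form a core for $H$. So their resolvents converge entrywise, and Fatou's lemma gives $\kappa(\mu,\sigma)\le C$.
\end{proof}

\section{Spectrum slicing and dynamics}\label{sec:app}

\subsection{The current correlation measure}

We recall a standard representation of $\mc{D}$; see~\cite{KLM}. Consider the Hilbert space of translation covariant random operators $B$ on $\ell^2(\mathbb{Z}^d)$, with squared norm $\E\norm{Be_0}^2=\E\norm{B^*e_0}^2$. Left and right multiplication by $e^{-itH}$ are commuting unitary groups on this space. Let $\Sigma$ be the sum of their joint spectral measures in the vectors $[H_0,X_l]$, where $X_1,\dots,X_d$ are the position operators. It is a positive measure of mass $2d$, supported on pairs of points of the spectrum.

Duhamel's formula for $[X_l,e^{-itH}]$ gives
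\begin{equation}\label{eqn:Sigma}
\mc{D}(f)=\int\Big|\frac{f(E)-f(E')}{E-E'}\Big|^2d\Sigma(E,E')
\end{equation}
whenever $f$ is the Fourier transform of a complex measure with finite first moment. On the diagonal the quotient means $f'(E)$. Note that $\kappa(\mu,\sigma)=\mc{D}(r_{\sigma,\mu})$, where $r_{\sigma,\mu}(E)=\sigma/(E-\mu-i\sigma)$.

For bounded potentials we also use dynamical localization at the spectral edges~\cite{Stolz,AW}, in the following form. If $\rho$ is bounded and its support is a compact interval $[v_-,v_+]$, then there is $\epsilon>0$ such that
\begin{equation}\label{eqn:edge}
\E\sup_t\abs{(e^{-itH}1_{\mathbb{R}\setminus\mc{K}_\epsilon}(H))_{x0}}\le Ce^{-c\abs{x}},
\end{equation}
where $\mc{K}_\epsilon=[v_--2d+\epsilon,\,v_++2d-\epsilon]$.

\begin{proposition}\label{prop:all}
If $\rho$ satisfies Assumption~\ref{ass} and $v_\pm$ are finite, then $\kappa(\mu,\sigma)\le C$ for all $\mu\in\mathbb{R}$ and $\sigma>0$.
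\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main} we may assume that $\mu\notin\mc{K}_{\epsilon/4}$. Let $\phi$ be smooth, equal to $1$ on $\mc{K}_\epsilon$, and supported in $\mc{K}_{\epsilon/2}$. The function $r_{\sigma,\mu}\phi$ is Lipschitz uniformly in $\mu$ and $\sigma$, so $\mc{D}(r_{\sigma,\mu}\phi)\le C$ by~\eqref{eqn:Sigma}. The function $r_{\sigma,\mu}(1-\phi)$ vanishes on $\mc{K}_\epsilon$, and it is the Fourier transform of a measure of total variation at most $C$. So $\mc{D}(r_{\sigma,\mu}(1-\phi))\le C$ by~\eqref{eqn:edge}. Since $\mc{D}^{1/2}$ is a seminorm, the claim follows.
\end{proof}

\subsection{Spatial locality of the LSS operator}

\begin{theorem}\label{thm:lss}
Let $\rho$ satisfy Assumption~\ref{ass}. Let $\mu$ range over a compact subset of $(v_--2d,v_++2d)$, or over $\mathbb{R}$ if $v_\pm$ are finite. Then $\mc{D}(f_{\sigma,\mu})\le C$ for all $\sigma>0$. In particular, for every $m>0$,
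\[
\E\sum_{\abs{x}>m\sigma^{-1/2}}\abs{f_{\sigma,\mu}(H)_{x0}}^2\le\frac{C\sigma}{m^2}.
\]
\end{theorem}

\begin{proof}
The function $e^{-v^2}$ is smooth on the projective line, and $\abs{(v-i)^{-1}-(v'-i)^{-1}}$ is the chordal distance there. Hence
\[
\abs{f_{\sigma,\mu}(E)-f_{\sigma,\mu}(E')}\le C\abs{r_{\sigma,\mu}(E)-r_{\sigma,\mu}(E')}.
\]
By~\eqref{eqn:Sigma}, $\mc{D}(f_{\sigma,\mu})\le C\kappa(\mu,\sigma)$. Apply Theorem~\ref{thm:main} or Proposition~\ref{prop:all}, and then Chebyshev's inequality.
\end{proof}

\begin{remark}
For $V=0$ and $\abs{\mu}<2d$, the Fourier transform shows that $\mc{D}(f_{\sigma,\mu})$ is of order $\sigma^{-1}$ as $\sigma\to0$. So an arbitrarily small uniform random potential changes the exponent. Theorem~\ref{thm:lss} bounds the mean square error of truncating the columns. It does not improve the deterministic bounds of~\cite{Lin} for computing them from submatrices.
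\end{remark}

\subsection{Mean square displacement}

\begin{theorem}\label{thm:dyn}
Let $\rho$ satisfy Assumption~\ref{ass}, and let $\phi$ be smooth with compact support in $(v_--2d,v_++2d)$. Then
\[
\E\sum_x\abs{x}^2\abs{(e^{-itH}\phi(H))_{x0}}^2\le C_\phi(1+\abs{t})\qquad\text{for all }t\in\mathbb{R}.
\]
If $v_\pm$ are finite, then~\eqref{eqn:intro2} holds, with no energy cutoff.
\end{theorem}

\begin{proof}
Let $\mc{K}$ be the support of $\phi$ for the first claim, and the spectrum for the second. In both cases $\kappa(\mu,\sigma)\le C$ for $\mu\in\mc{K}$. By~\eqref{eqn:Sigma},
\[
\Sigma\{\abs{E-\mu}\le\sigma,\ \abs{E-E'}\le\sigma\}\le10\,\sigma^2\kappa(\mu,\sigma).
\]
For $\sigma\le1$, cover $\mc{K}$ by $C/\sigma$ intervals of radius $\sigma$ centered in $\mc{K}$. This gives $\Sigma\{E\in\mc{K},\ \abs{E-E'}\le\sigma\}\le C\sigma$. The same bound holds for $\sigma>1$, because $\Sigma$ is finite. A dyadic decomposition in $\abs{E-E'}$ now gives
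\[
\int_{E\in\mc{K}}\min\Big\{t^2,\frac{4}{\abs{E-E'}^2}\Big\}\,d\Sigma\le C\abs{t}.
\]
The integrand dominates the squared difference quotient of $e^{-itE}$, which proves the second claim. The difference quotient of $e^{-itE}\phi(E)$ is $\phi(E)$ times that of $e^{-itE}$, plus a term bounded by $\norm{\phi'}_\infty$. This proves the first claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the Anderson model with a density satisfying Assumption~\ref{ass}, the conductivity is finite throughout the interior of the spectrum, in every dimension and at every nonzero disorder strength. As a result, a spectral window of width $\sigma$ needs a spatial radius of order at most $\sigma^{-1/2}$, in the mean square sense. For bounded potentials in this class, transport is at most diffusive for all times.

Three questions remain open here. Our constants come from very rare patterns and are far larger than the expected value, the inverse square of the disorder strength. Singular laws, such as the Bernoulli law, are not covered, because Lemma~\ref{lem:onesite} and Proposition~\ref{prop:wegner} average over continuous variables. Finally, we control only second moments. Exponential decay on the scale $\sigma^{-1/2}$ would be the natural next step toward running the divide-and-conquer construction of~\cite{Lin} on submatrices of that radius.

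\end{document}
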